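# Exact Conditions for Convergence of the Iterates of Extended Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended regularized dual averaging (XRDA) method of Siegel and Xu interpolates between forward-backward splitting and regularized dual averaging (RDA) through averaging parameters $\mu_n$, which control the backward step size. We determine which parameters make the iterates converge on every convex problem. In finite dimensions the exact condition is $\sum\mu_n=\infty$. Whenever it fails, there is a smooth problem with nuclear norm regularization on which the iterates cluster at minimizers of different ranks, even with exact gradients. In Hilbert space, weak convergence is guaranteed exactly when the backward step eventually stays below a fixed fraction, less than one, of the sum of the forward steps. For quadratic losses, norm convergence is guaranteed exactly when $\sum\mu_n<\infty$. The convergence statements hold almost surely with stochastic gradients.

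## 1 Introduction

Regularizers such as the $\ell^1$-norm and the nuclear norm are used to obtain sparse or low rank solutions. A proximal method produces this structure in its individual iterates, and averaging them usually destroys it. It therefore matters whether the iterates themselves converge.

Consider the problem of minimizing $f=F+G$, with $F$ and $G$ convex. The averaged leap-frog form of the XRDA method [1] is
$$
\begin{aligned}
z_{n+1}&=(1-\mu_n)z_n+\mu_nx_n-s_ng_n,\\
\gamma_{n+1}&=(1-\mu_n)\gamma_n+s_n,\\
x_{n+1}&=\operatorname{prox}_{\gamma_{n+1}G}(z_{n+1}),
\end{aligned}\tag{1}
$$
where $z_1=x_1$, $\gamma_1=0$, $\mu_n\in[0,1]$, and $g_n$ is a sampled subgradient of $F$ at $x_n$. The choice $\mu_n=1$ gives forward-backward splitting. The choice $\mu_n=0$ gives the leap-frog form of RDA [2,3], whose backward step $\gamma_n$ takes the largest possible value $S_n=\sum_{i<n}s_i$.

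The theorem in [1] bounds the objective at the averaged iterate and at the best iterate, and its bound does not depend on $\mu_n$. We ask which choices of $\mu_n$ force $x_n$ to converge. The answer, proved in Theorems 1 and 2, is as follows.

| Guarantee for every problem in the class | Necessary and sufficient condition |
|---|---|
| Convergence in finite dimensions | $\sum\mu_n=\infty$ |
| Weak convergence in Hilbert space | $\limsup\gamma_n/S_n<1$ |
| Norm convergence in Hilbert space, $F$ quadratic | $\sum\mu_n<\infty$ |

No monotonicity or other regularity of the parameters is assumed. The bounded backward steps advocated in [1] have the first two guarantees, while leap-frog RDA has neither. The first two conditions differ: taking $\mu_n=s_n/(S_n\log S_n)$ for large $n$ satisfies only the first. Every choice of parameters has exactly one of the first and third guarantees.

Earlier work gives sufficient conditions for particular members of the family. Weak convergence for $\mu_n=1$ is classical [4]. Abbas and Attouch [5] prove weak convergence for constant parameters and exact $L$-Lipschitz gradients when the backward step is below $2/L$. Our energy is a time-varying version of theirs. In continuous time, Attouch and Svaiter [6] (for $F=0$) and Abbas, Attouch and Svaiter [7] allow a growing backward step under a pointwise restriction on its growth. The sufficiency in the second row is a discrete, stochastic and integrated counterpart of those results. Qiu, Jiang and Milzarek [8] prove almost sure convergence with a constant backward step in finite dimensions, for smooth $F$ and definable, possibly nonconvex, $f$.

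For RDA, the results of [9,10] concern a unique minimizer. The usual argument for non-unique minimizers needs a reciprocity condition, under which convergence of a subsequence forces its energy to vanish (see [11]). Pauwels [12] showed that the analogous condition for continuous Legendre functions on compact domains holds only for polytopes. We make no such assumption.

Bolte and Pauwels [13] obtained nonconvergent mirror descent by constructing a special mirror function. Our finite-dimensional counterexample uses the Euclidean mirror function and the ordinary nuclear norm. Finally, let $s_n=1$, let $F$ be half the squared distance to a subspace, and let $G$ be an indicator function. The endpoints of (1) are then alternating projections, which can fail to converge in norm [14], and Dykstra's algorithm, which does converge in norm [15]. The third row locates the corresponding transition over the class of all quadratic losses and convex regularizers.

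Section 2 fixes the assumptions. Section 3 derives the energy estimates, and Section 4 proves sufficiency. Section 5 shows how to make the iterates follow a prescribed curve, and Section 6 proves necessity. We end with some remarks.

## 2 Notation and Setup

Let $V$ be a separable real Hilbert space. A *schedule* is a pair of deterministic sequences $s_n>0$ and $\mu_n\in[0,1]$ with
$$\bar s=\sup_n s_n<\infty,\qquad \sum_n s_n=\infty .$$
We assume that $F:V\to\mathbb R$ is convex, that $G$ is proper, convex and lower semicontinuous, and that $x_1\in\operatorname{dom}G$. The set $X^*$ of minimizers of $f$ is nonempty, and $f^*$ is the minimum. We also assume one of the following.

- **(A)** $F$ is $M$-Lipschitz and $\sum s_n^2<\infty$.
- **(B)** $\nabla F$ is $L$-Lipschitz and $L\bar s<2$.

The samples are $g_n=v_n+\xi_n$, where $v_n\in\partial F(x_n)$ is measurable with respect to the past $\mathcal F_n$, and
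$$\mathbb E[\xi_n\mid\mathcal F_n]=0,\qquad \sum_n s_n^2\,\mathbb E\|\xi_n\|^2<\infty .$$

We use three standard results.

- *Robbins–Siegmund* [16]. If $Y_n,\beta_n\ge0$ are adapted, $\mathbb E[Y_{n+1}\mid\mathcal F_n]\le Y_n+\beta_n$ and $\sum\beta_n<\infty$ almost surely, then $Y_n$ converges almost surely.
- *Opial* (see [17]). If $\|x_n-u\|$ converges for every $u\in X^*$ and every weak cluster point lies in $X^*$, then $x_n$ converges weakly.
- *Baillon–Haddad* (see [17]). Under (B), $\|\nabla F(x)-\nabla F(y)\|^2\le L\langle\nabla F(x)-\nabla F(y),x-y\rangle$.

The ratio $\gamma_n/S_n$ measures how much averaging has occurred recently. For $K>1$ and $n\geq2$, set
$$W_n(K)=\{j<n:\ S_j\ge S_n/K\},\qquad \Sigma_n(K)=\sum_{j\in W_n(K)}\mu_j .$$

**Lemma 1.** *We have*
$$\frac{1-e^{-\Sigma_n(K)}}{K}\le1-\frac{\gamma_n}{S_n}\le\frac1K+\Sigma_n(K).$$

*Proof.* By (1), $\gamma_n=\sum_{i<n}s_i\pi_i$ with $\pi_i=\prod_{i<j<n}(1-\mu_j)$. Let $m$ be the first index with $S_m\ge S_n/K$. For $i\le m-1$ we have $\pi_i\le e^{-\Sigma_n(K)}$, and these $s_i$ sum to $S_m\ge S_n/K$. This gives the first inequality. For $i\ge m-1$ we have $\pi_i\ge1-\Sigma_n(K)$, and the remaining $s_i$ sum to $S_{m-1}<S_n/K$. This gives the second. ∎

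## 3 The Energy of the XRDA Iteration

For $u\in\operatorname{dom}G$, define
$$B_n(u)=\gamma_n(G(u)-G(x_n))-\langle z_n-x_n,u-x_n\rangle,\qquad E_n(u)=\tfrac12\|u-x_n\|^2+B_n(u).$$
Since $z_n-x_n\in\gamma_n\partial G(x_n)$ for $n\ge2$, and $B_1=0$, we have $B_n\ge0$. The energy $E_n(u)$ will converge for every minimizer $u$. The difficulty is that it can pass back and forth between its two terms.

**Lemma 2.** *For every schedule, almost surely, $(x_n)$ is bounded and the following hold.*

*(a) For every $u\in X^*$, $E_n(u)$ converges and $\sum\mu_nB_n(u)<\infty$.*

*(b) $\sum\|x_{n+1}-x_n\|^2<\infty$ and $\sum s_n(f(x_{n+1})-f^*)<\infty$.*

*(c) Every weak cluster point of $(x_n)$ lies in $X^*$, and $\max_{j\in W_n(K)}\|x_n-x_j\|\to0$ for every $K>1$.*

*Proof.* Write $\Delta_n=x_{n+1}-x_n$ and $\Phi(u)=\frac12\|u-z_{n+1}\|^2+\gamma_{n+1}G(u)$. Then $E_{n+1}(u)=\Phi(u)-\Phi(x_{n+1})$. By (1), up to an additive constant,
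$$\Phi(u)=\tfrac12\|u-x_n\|^2+(1-\mu_n)B_n(u)+s_n(\langle g_n,u\rangle+G(u)).$$
Since $B_n(x_{n+1})\ge0$, it follows that
$$E_{n+1}(u)\le E_n(u)-\mu_nB_n(u)-\tfrac12\|\Delta_n\|^2+s_nJ_n(u)+s_n\langle\xi_n,u-x_{n+1}\rangle,\tag{2}$$
where $J_n(u)=\langle v_n,u-x_{n+1}\rangle+G(u)-G(x_{n+1})$. Convexity gives
$$J_n(u)\le f(u)-f(x_{n+1})+D_n,\qquad D_n=F(x_{n+1})-F(x_n)-\langle v_n,\Delta_n\rangle\ge0.\tag{3}$$
Under (A), $s_nD_n\le\frac14\|\Delta_n\|^2+4M^2s_n^2$. Under (B), $D_n\le\frac L2\|\Delta_n\|^2$.

Fix $u\in X^*$. Under (B) we have $-\nabla F(u)\in\partial G(u)$, so the Baillon–Haddad inequality also gives
$$J_n(u)\le\langle v_n-\nabla F(u),u-x_n-\Delta_n\rangle\le\tfrac L4\|\Delta_n\|^2 .$$
Take a convex combination of this with (3), giving (3) a weight $\lambda\in(0,1)$ such that $L\bar s(1+\lambda)<2$. In either case, Young's inequality applied to $s_n\langle\xi_n,\Delta_n\rangle$ now yields
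$$E_{n+1}(u)\le E_n(u)-c\big(\|\Delta_n\|^2+s_n(f(x_{n+1})-f^*)\big)+s_n\langle\xi_n,u-x_n\rangle+c's_n^2\|\xi_n\|^2+\beta_n,$$
with constants $c,c'>0$ and a deterministic summable sequence $\beta_n\ge0$. Taking expectations and summing proves (b). By Robbins–Siegmund, $E_n(u)$ is almost surely bounded, and hence so is $x_n$.

The martingale series $\sum s_n\xi_n$ and $\sum s_n\langle\xi_n,x_n\rangle$ converge almost surely, since their conditional variances are summable. By (b), so do $\sum s_n\|\xi_n\|\|\Delta_n\|$ and $\sum s_nD_n$. Fix a sample path with all these properties. Summing (2) and using (3), we obtain, for all $u\in\operatorname{dom}G$ and $m\le n$,
$$E_n(u)+\sum_{i=m}^{n-1}\mu_iB_i(u)\le E_m(u)+(S_n-S_m)(f(u)-f^*)+o_m(1+\|u\|),\tag{4}$$
where $o_m\to0$ does not depend on $u$ or $n$. Taking $u\in X^*$ proves (a).

For (c) we compare with an earlier iterate, as in [18]. Put $R=S_n/K$, and let $m$ minimize $f(x_m)$ subject to $R/2<S_m\le R$. The weights $s_{m-1}$ of the competing indices sum to at least $R/2-\bar s$. Thus (b) gives $f(x_m)-f^*=o(1/R)$. Since $E_m(x_m)=0$, (4) implies
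$$\tfrac12\|x_j-x_m\|^2\le E_j(x_m)\le KR\,(f(x_m)-f^*)+o(1)=o(1)$$
uniformly for $m\le j\le n$. Both assertions follow, the first by weak lower semicontinuity of $f$. ∎

## 4 Convergence of the Iterates

**Theorem 1.** *Under the assumptions of Section 2, the following hold almost surely.*

*(a) If $\dim V<\infty$ and $\sum\mu_n=\infty$, then $x_n$ converges to a minimizer.*

*(b) If $\limsup\gamma_n/S_n<1$, then $x_n$ converges weakly to a minimizer.*

*(c) If $\sum\mu_n<\infty$ and $F(x)=\frac12\|Ax\|^2-\langle b,x\rangle$ with $A$ a bounded linear operator, then $x_n$ converges in norm to a minimizer.*

Under (B), the only step size restriction involving $L$ is on the forward step. The backward step may be arbitrarily large compared with $1/L$.

*Proof.* (a) Let $u_1,u_2,\dots$ be dense in $X^*$. By Lemma 2(a) and $\sum\mu_n=\infty$, there are increasing indices $n_k$ with $\sum_{j\le k}B_{n_k}(u_j)\le1/k$. After passing to a subsequence, $x_{n_k}\to\bar x\in X^*$. Hence $\lim_nE_n(u_j)=\frac12\|u_j-\bar x\|^2$, which gives
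$$\limsup_n\|x_n-\bar x\|\le2\|u_j-\bar x\|\quad\text{for every }j .$$
The right side can be made arbitrarily small.

(b) Choose $K$ with $\limsup\gamma_n/S_n<1-2/K$. By Lemma 1, $\Sigma_n(K)\ge1/K$ for large $n$. Given $u\in X^*$, let $j(n)$ minimize $B_j(u)$ over $W_n(K)$. Then
$$B_{j(n)}(u)\le K\sum_{j\in W_n(K)}\mu_jB_j(u)\to0 .$$
By Lemma 2(c), $\frac12\|x_n-u\|^2=E_{j(n)}(u)+o(1)$, and this converges. Opial's lemma applies.

(c) For $u\in X^*$ we have $h=-\nabla F(u)\in\partial G(u)$ and $f(x)-f^*\ge\frac12\|A(x-u)\|^2$. In particular, $h$ and $w_n=A(x_n-u)$ do not depend on the choice of $u$. Lemma 2(b) gives $\sum s_n^2\|w_n\|^2<\infty$.

Since $g_n=-h+A^*w_n+\xi_n$, we can write $z_n=\gamma_nh+p_n+A^*y_n$, where $p_1=x_1$, $y_1=0$ and
$$p_{n+1}=(1-\mu_n)p_n+\mu_nx_n-s_n\xi_n,\qquad y_{n+1}=(1-\mu_n)y_n-s_nw_n .$$
The sequence $p_n+\sum_{i<n}s_i\xi_i$ is updated by convex combinations with a bounded sequence, so $p_n$ is bounded. As $\sum\mu_n<\infty$ and $\sum s_n\xi_n$ converges, $p_n$ converges in norm.

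Let $u$ be the projection of $\lim p_n$ onto $X^*$. Lemma 2(c) gives $\limsup\langle p_n-u,x_n-u\rangle\le0$. Moreover,
$$\|y_{n+1}\|^2\le\|y_n\|^2-2s_n(1-\mu_n)\langle y_n,w_n\rangle+s_n^2\|w_n\|^2$$
forces $\liminf\langle y_n,w_n\rangle\le0$. Finally, $h\in\partial G(u)$ implies
$$E_n(u)\le\langle z_n-\gamma_nh-u,x_n-u\rangle=\langle p_n-u,x_n-u\rangle+\langle y_n,w_n\rangle .$$
Thus the limit of $E_n(u)$ is zero, and $x_n\to u$. ∎

If $G$ is polyhedral and $\dim V<\infty$, as for the $\ell^1$-norm, the usual reciprocity argument gives convergence for every schedule. Indeed, near a cluster point $\bar x$ we have $\partial G(x_n)\subset\partial G(\bar x)$. Then $B_n(\bar x)=0$, so the limit of $E_n(\bar x)$ is zero. A finite-dimensional counterexample therefore needs both a non-polyhedral regularizer and a non-quadratic loss.

## 5 Steering the Iterates Along a Curve

In this section the gradients are exact, $G$ is the indicator function of a closed convex set $C$, and $P$ is the projection onto $C$. Thus $x_n=Pz_n$. We will choose a curve first and then construct a loss that makes $z_n$ follow it.

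Let $\zeta:[0,\infty)\to V$ be continuous, affine on $[0,1]$, and $C^1$ on each $[j,j+1]$. Suppose that $\zeta(0)\in C$ and that $P\zeta$ is bounded. We call $\zeta$ a *guide* if for every $T$ there is $\eta=\eta(T)>0$ such that, for $1\le t\le T$,

- **(G1)** $\langle\dot\zeta(t^-),P\zeta(t')-P\zeta(t)\rangle\ge\eta\min(1,t'-t)$ for all $t'\ge t$;
- **(G2)** $\langle\dot\zeta(t^-),P(z+\tau d)-Pz\rangle\ge\eta\tau$ for $d=\dot\zeta(t^\pm)$, $\|z-\zeta(t)\|\le\eta$ and $0\le\tau\le\eta$.

When $P$ is the identity, (G1) is a strict form of self-contractedness, the property used in [19] to realize curves as convex gradient flows. With a nontrivial projection, $P\zeta$ can oscillate forever even in finite dimensions.

**Proposition 1.** *Let $\zeta$ be a guide and let $\ell>0$. Suppose that either*

*(i) $\sum\mu_n<\infty$, or*

*(ii) $\limsup\gamma_n/S_n=1$ and $\zeta(j)\in\operatorname{int}C$ for all integers $j\ge0$.*

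*Then there is a convex $C^\infty$ function $H\ge0$ with $\|\nabla H\|,\|\nabla^2H\|\le\ell$ such that (1), with $F=H$ and $x_1=\zeta(0)$, satisfies*
$$\|x_{n_j}-P\zeta(j/2)\|\to0$$
*for some indices $n_j\to\infty$. Moreover, $H$ vanishes at every weak cluster point of $(P\zeta(j/2))_j$.*

We first replace the curve by a polygon.

**Lemma 3.** *There are nodes $0=t_0<1=t_1<t_2<\cdots$, including $1,\frac32,2,\frac52,\dots$, and nonincreasing numbers $\eta_k\in(0,1]$ with the following property. Put $\zeta_k=\zeta(t_k)$ and $a_k=\zeta_k-\zeta_{k-1}$. If $k\ge1$, $\|b-a_k\|\le\eta_k$ and $\|b'-a_{k+1}\|\le\eta_k$, then:*

***(P1)*** *$\langle b,Pz-P\zeta_k\rangle$ is at least $\eta_k\tau$ for $z=\zeta_k+\tau a_{k+1}$ with $0\le\tau\le1$, and at least $\eta_k$ for $z\in[\zeta_{j-1},\zeta_j]$ with $j\ge k+2$;*

***(P2)*** *$\langle b,P(z+\tau d)-Pz\rangle\ge\eta_k\tau$ for $d\in\{b,b'\}$, $\|z-\zeta_k\|\le\eta_k$ and $0\le\tau\le\eta_k$.*

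*Proof.* Take $\eta(T)$ nonincreasing. Let $M_m$ be the larger of $\operatorname{diam}P\zeta$ and $\sup_{[0,m+1]}\|\dot\zeta\|$, and set $\lambda_m=\eta(m)/(4M_m)$. For $m\ge2$, divide $[m-1,m]$ into an even number of equal parts, on each of which $\dot\zeta$ oscillates by at most $\lambda_m$. Let $\hat\zeta$ be the piecewise linear interpolant, with slopes $d_k=a_k/(t_k-t_{k-1})$.

Suppose $t_k\in(m-1,m]$. Then $d_k$ and $d_{k+1}$ are within $\lambda_m$ of $\dot\zeta(t_k^-)$ and $\dot\zeta(t_k^+)$, respectively. For $t'\ge t_k$ and $h=\min(1,t'-t_k)$, we also have
$$\|\hat\zeta(t')-\zeta(t')\|\le\lambda_mh,\qquad\|P\zeta(t')-P\zeta_k\|\le M_mh .$$
Since $P$ is nonexpansive, (G1) and (G2) hold for $\hat\zeta$ at $t_k$ with constant $\eta(m)-2\lambda_mM_m=\eta(m)/2$. The same bounds show that they persist, with a smaller constant, when $d_k$ and $d_{k+1}$ are replaced by nearby vectors. Rescaling these vectors and choosing $\eta_k$ small gives (P1) and (P2). ∎

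Let $\Lambda_k=1+\max_{j\le k}\|a_j\|$, and fix positive tolerances $\epsilon_k\downarrow0$ with $\epsilon_k\le\eta_k^2/(16\Lambda_k^2)$. Let $\varphi$ vanish on $(-\infty,0]$ and have derivative $e^{-1/r}$ for $r>0$. It is convex and smooth, its derivatives of positive order are bounded, $\varphi'(r)\le\min(1,r_+)$, and $\varphi''\le1$. We will take
$$H(x)=\sum_{k\ge1}c_k\varphi(\langle b_k,P\zeta_k-x\rangle),\qquad\|b_k-a_k\|\le\epsilon_k,\quad0<c_k\le\frac1{\bar s\Lambda_k^2}.\tag{5}$$
With $r_k(z)=\langle b_k,P\zeta_k-Pz\rangle$, the iteration becomes
$$z_{n+1}=z_n-\mu_n(z_n-Pz_n)+s_n\sum_kc_k\varphi'(r_k(z_n))\,b_k.\tag{6}$$
The next lemma shows that the $k$-th term carries the iterate along the $k$-th edge, with little interference from earlier terms.

**Lemma 4.** *Fix $b_1,\dots,b_k$ as in (5) and put $w=\zeta_k-b_k$. If $k\ge2$, assume $r_{k-1}(w)\le0$. For every $\theta>0$ there are $\delta\in(0,\theta]$ and $T>0$ such that the following holds for all weights as in (5) and all $N\le N'$. Given points $z_N,\dots,z_{N'}$, set*
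$$\tau_{j,n}=c_j\sum_{i=N}^{n-1}s_i\varphi'(r_j(z_i)),\qquad e_n=z_n-w-\sum_{j\le k}\tau_{j,n}b_j .$$
*If $\|e_n\|\le\delta$ for $N\le n\le N'$, then for these $n$ all $\tau_{j,n}\le2$ and $\|z_n-w-\tau_{k,n}b_k\|\le\theta$. If in addition $c_k(S_n-S_N)\ge T$, then $\|z_n-\zeta_k\|\le\theta$.*

*Proof.* Write $\eta=\eta_k$ and $\Lambda=\Lambda_k$. Put
$$\sigma=2\Lambda\delta/\eta,\qquad\rho=\delta+\Lambda\sigma,\qquad\rho'=2\Lambda\rho/\eta,$$
and choose $\delta$ so that $\rho+\Lambda\rho'\le\min(\theta,\epsilon_k)$. We prove by induction on $n$ that
$$\tau_{j,n}=0\ \ (j\le k-2),\qquad\tau_{k-1,n}\le\sigma,\qquad\tau_{k,n}\le1+\rho'.\tag{7}$$
Terms with index below one are omitted. Assume (7) at time $n$ and write $\tau=\tau_{k,n}$. Then $\|z_n-w-\tau b_k\|\le\rho$, and $z_n$ is within $2\epsilon_k$ of $\zeta_{k-1}+\min(\tau,1)a_k$.

Each $r_j$ with $j\le k$ is $\Lambda$-Lipschitz, so (P1) gives $r_j(z_n)<0$ for $j\le k-2$. It also gives $r_{k-1}(z_n)<0$ when $\tau\ge\eta/(4\Lambda)$. For smaller $\tau$, apply (P2) first at $w$ in the direction $b_k$, and then at $w+\tau b_k$ in the direction $b_{k-1}$. Since $r_{k-1}(w)\le0$, this gives
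$$r_{k-1}(z_n)\le\Lambda\delta-\eta\,\tau_{k-1,n}.$$
Hence $\tau_{k-1,n}$ increases only when it is at most $\sigma/2$, and then by at most $\Lambda\delta\le\sigma/2$.

If $\tau\le1$, then $r_k(z_n)\le\Lambda^2(1-\tau)+\Lambda\rho$, so $\tau_{k,n+1}\le1+\rho$. If $\tau>1$, then (P2) gives $r_k(z_n)\le\Lambda\rho-\eta(\tau-1)$. In that case $\tau$ increases only when $\tau\le1+\rho'/2$, and then by at most $\rho\le\rho'/2$. This proves (7) and the first two conclusions.

Since $P$ is monotone, $\tau\mapsto r_k(w+\tau b_k)$ is nonincreasing. By (P2), its value at $1-\rho'$ is at least $\eta\rho'$. Therefore $r_k(z_n)\ge\Lambda\rho$ as long as $\tau_{k,n}\le1-\rho'$. Take $T=1/\varphi'(\Lambda\rho)$. Then $c_k(S_n-S_N)\ge T$ implies $|\tau_{k,n}-1|\le\rho'$, and so $\|z_n-\zeta_k\|\le\rho+\Lambda\rho'\le\theta$. ∎

*Proof of Proposition 1.* In case (i), call every index $p\ge0$ a *station*. In case (ii), call $p$ a station when $t_p$ is an integer, and decrease the tolerances so that $C$ contains the ball of radius $3\epsilon_{p+1}$ about each such $\zeta_p$.

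Let $H_p$ be the sum of the first $p$ terms of (5). We construct these terms so that, at each station $p$, the run of (6) for $H_p$ satisfies
$$z_n\to w,\qquad\|w-\zeta_p\|\le\epsilon_{p+1},\qquad r_p(w)\le0\ \text{ if }p\ge1.\tag{8}$$
For $p=0$ the run is constant and $w=\zeta_0$. Suppose that (8) holds, and let $q$ be the next station.

*Directions and accuracies.* Set $b_{p+1}=\zeta_{p+1}-w$, and $b_k=a_k$ for $p+1<k\le q$. By (8) and $r_{k-1}(\zeta_{k-1})=0$, Lemma 4 applies to each of these edges. Start with $\theta_q=\epsilon_{q+1}$ and work backwards. Let $\delta_k,T_k$ be the constants for edge $k$ and accuracy $\theta_k$, and put $\theta_{k-1}=\delta_k/3$. Let $\delta=\min_{p<k\le q}\delta_k$.

The conclusions of Lemma 4 for these edges confine the iterates to a fixed bounded set. Let $D$ bound $\|z-Pz\|$ on that set.

*Weights and times.* Put $u_p=1$. For $k=p+1,\dots,q$, define
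$$\kappa_k=\frac{\delta}{3q\Lambda_q(u_{k-1}+1)},\qquad u_k=u_{k-1}+1+\frac{T_k}{\kappa_k}.$$
For a large $R\ge\bar s$, set $c_k=\kappa_k/R$. For $p\le k\le q$, let $N_k$ be the first $n$ with $S_n\ge Ru_k$. Then
$$c_k(S_{N_k}-S_{N_{k-1}})\ge T_k,\qquad c_k\Lambda_qS_{N_{k-1}}\le\frac\delta{3q}.\tag{9}$$

Fix $N$ such that the run for $H_p$ has $\|z_N-w\|\le\delta/6$. In case (i), require also that $D\sum_{n\ge N}\mu_n\le\delta/3$. For all large $R$, the weights satisfy (5), we have $N<N_p$, and by continuity the run for $H_q$ has $\|z_N-w\|\le\delta/3$.

In case (ii), take $R=S_n/u_q$ with $n$ large and $\gamma_n/S_n$ close to one. Then $W_n(u_q)=\{N_p,\dots,N_q-1\}$. Since $u_q$ does not depend on $R$, Lemma 1 lets us arrange that
$$D\sum_{N_p\le i<N_q}\mu_i\le\delta/3.\tag{10}$$
In both cases $R$ can be arbitrarily large.

*Following the edges.* Apply Lemma 4 to the run for $H_q$, for $k=p+1,\dots,q$ in turn. Use the time intervals $[N,N_{p+1}],[N_{p+1},N_{p+2}],\dots$, with the last one extended to infinity. We check $\|e_n\|\le\delta_k$ by induction on $n$. By (6), this error has three parts.

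1. The error at the start of the interval is at most $\delta_k/3$.
2. The terms with index greater than $k$ contribute at most $\delta/3$, by (9).
3. The averaging terms contribute $-\sum\mu_i(z_i-Pz_i)$, summed over earlier times in the interval.

The conclusions of Lemma 4 are already known at those earlier times. In case (i), the third part is therefore at most $\delta/3$. In case (ii), Lemma 4 and (9) give $\|z_i-\zeta_p\|\le3\epsilon_{p+1}$ for $N\le i<N_p$, and $\|z_i-\zeta_q\|\le\epsilon_{q+1}$ for $i\ge N_q$. At these times $z_i\in C$, so the averaging term vanishes. The remaining times contribute at most $\delta/3$ by (10).

This closes the induction, and we obtain
$$\|z_{N_k}-\zeta_k\|\le\theta_k\le\epsilon_{q+1}\qquad(p<k\le q).\tag{11}$$
On the last interval, the $\tau_{j,n}$ are nondecreasing and bounded, and $e_n$ has absolutely summable increments. Thus $z_n$ converges to a point $w'$ with $\|w'-\zeta_q\|\le\epsilon_{q+1}$. Since $\tau_{q,n}$ is bounded and $\sum s_n=\infty$, we have $r_q(w')\le0$. This is (8) for $q$.

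*Passing to the limit.* Any fixed iterate depends continuously on uniform perturbations of $\nabla H_q$. We may therefore choose all later weights so small that together they move each iterate in (11) by at most $\epsilon_{q+1}$. We also arrange that the times $N_k$ tend to infinity and that $c_k\Lambda_k^{k+1}\le2^{-k}\ell$. Then (5) defines a $C^\infty$ function with the stated derivative bounds. The approximation follows from (11), and the last assertion follows from (P1). ∎

## 6 Counterexamples

We now show that each condition in Theorem 1 is necessary, for every individual schedule that violates it.

**Theorem 2.** *Fix a schedule. In each case below there is a problem satisfying (B), with exact gradients, a nonempty set of minimizers, and a nonnegative, convex, Lipschitz, $C^\infty$ loss $F$, that has the stated behavior.*

*(a) If $\sum\mu_n<\infty$, we can take $V=\mathbb R^{5\times5}$, $G$ the nuclear norm and $x_1=0$, so that $(x_n)$ has a cluster point of rank two and a cluster point of rank three.*

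*(b) If $\limsup\gamma_n/S_n=1$, we can take $V\cong\ell^2$ and $G$ an indicator function, so that $(x_n)$ has two distinct weak cluster points.*

*(c) If $\sum\mu_n=\infty$, we can take $V=\ell^2$, $F=0$ and $G$ Lipschitz, so that $(x_n)$ does not converge in norm.*

All these cluster points are minimizers, by Lemma 2. The examples also satisfy (A) whenever $\sum s_n^2<\infty$. In (a) and (b), $x_1$ minimizes $G$, as is assumed in [1]. This can be arranged in (c) by moving a linear function from $G$ to $F$, which leaves $x_n$ unchanged.

*Proof.* Both guides below use the increasing coordinate $\omega(t)=4-2/t$ for $t\ge1$. A prime denotes evaluation at $t'\ge t$, and $h=\min(1,t'-t)$. Note that
$$\omega'-\omega\ge h/t^2,\qquad\dot\omega\,(\omega'-\omega)\ge2h/t^4.\tag{12}$$

**(a)** We first work with symmetric matrices and let $C$ be the positive semidefinite cone. The matrix
$$Q(\beta)=\begin{pmatrix}0&\beta\\\beta&1-\beta^2\end{pmatrix}$$
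has eigenvalues $1$ and $-\beta^2$. Its positive part is the orthogonal projector $\Pi(\beta)$ onto the span of $(\beta,1)$.

Let $\vartheta$ be piecewise linear on $[1,\infty)$, with $\vartheta(j)=1/2$ for even $j$ and $\vartheta(j)=1/(2j)$ for odd $j$. Thus $0<\vartheta\le\frac12$ and $|\dot\vartheta|\le\frac12$. With $\beta=e^t$, define the block diagonal matrix
$$\zeta(t)=\omega\oplus\cos\vartheta\,Q(\beta)\oplus\sin\vartheta\,Q(\beta)\qquad(t\ge1),$$
and put $\zeta(t)=t\zeta(1)$ on $[0,1]$. For $t\ge1$, we obtain $P\zeta$ by replacing $Q$ with $\Pi$. Hence $P\zeta$ is bounded, and
$$\langle\zeta(t),P\zeta(t')\rangle=\omega\omega'+\cos(\vartheta-\vartheta')\left(1-\frac{(\beta'-\beta)^2}{1+\beta'^2}\right).\tag{13}$$

For $t>1$, differentiating in $t$ shows that the left side of (G1) equals
$$\dot\omega(\omega'-\omega)+\frac{2\cos(\vartheta-\vartheta')\,\beta(\beta'-\beta)-\dot\vartheta\sin(\vartheta-\vartheta')(1+2\beta\beta'-\beta^2)}{1+\beta'^2}.$$
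We have $\beta'-\beta\ge\beta'h/2$, $|\vartheta-\vartheta'|\le h/2$ and $0\le1+2\beta\beta'-\beta^2\le2\beta\beta'$. The first term in the numerator is therefore at least $\beta\beta'h/2$, and the second is at most this in absolute value. So (G1) follows from (12). At $t=1$ we have $\dot\zeta(1^-)=\zeta(1)$, and (13) bounds the left side of (G1) below by $2h-h^2/8-h^2\ge7h/8$.

For $t\ge1$ the matrix $\zeta(t)$ is nonsingular. Thus $P$ is $C^1$ near it, with a self-adjoint derivative satisfying $0\preceq DP\preceq I$. Write $d^\pm=\dot\zeta(t^\pm)$. Letting $t'\downarrow t$ in (G1) gives $\langle d^-,DP\,d^+\rangle\ge\eta$. The Cauchy–Schwarz inequality then gives $\langle d^-,DP\,d^-\rangle\ge\eta^2/\|d^+\|^2$. Uniform continuity of $DP$ near $\zeta([1,T])$ yields (G2), with a smaller constant.

Apply Proposition 1(i) with $\ell=\min(1,1/\bar s)$, and denote the resulting run by $(Z_n,X_n)$. Among the cluster points of $X_n$ are
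$$\operatorname{diag}(4,1,0,0,0)\quad\text{and}\quad\operatorname{diag}(4,\cos\tfrac12,0,\sin\tfrac12,0).$$
They minimize $H$ over $C$, so Lemma 2 shows that $X_n$ is bounded.

It remains to pass to the nuclear norm. Choose a smooth convex $\psi\ge0$ with $|\psi'|\le1$ and $5\bar s\sup\psi''<1$, such that $\psi'=-1$ on $(-\infty,\sup_n\operatorname{tr}X_n]$. On all of $\mathbb R^{5\times5}$, set
$$F(X)=\psi(\operatorname{tr}X)+H\big((X+X^T)/2\big),\qquad G(X)=\|X\|_* .$$
Then (B) holds and $f$ is coercive. We claim that the run from zero satisfies $z_n=\gamma_nI+Z_n\succeq0$ and $x_n=X_n$. If this holds at time $n$, then
$$z_{n+1}=(1-\mu_n)z_n+\mu_nX_n+s_n(I-\nabla H(X_n))=\gamma_{n+1}I+Z_{n+1}.$$
This matrix is positive semidefinite because $\|\nabla H\|\le1$. Singular value thresholding therefore gives $x_{n+1}=P(z_{n+1}-\gamma_{n+1}I)=X_{n+1}$, as claimed.

**(b)** Let $V=\mathbb R\oplus\mathbb R\oplus\ell^2$, write $e_j$ for the standard basis of $\ell^2$, and set
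$$C=\{(\omega,v,y):\ y_j+y_{j+1}-\sqrt2\,v\le5/4\ \text{ for all }j\ge1\}.$$
On the plane spanned by $e_j$ and $e_{j+1}$, define
$$m(y)=(y_j+y_{j+1}-5/4)_+,\qquad\Psi(y)=\tfrac12\|y\|^2-\tfrac18m(y)^2 .$$
This function is $C^1$ and strongly convex, with gradient $u=y-\frac m4(e_j+e_{j+1})$. The convex curve $\Psi=\frac12$ passes through $e_j$ and $e_{j+1}$. Along the arc between them in the positive quadrant, the normal $u$ turns monotonically from $e_j$ to $e_{j+1}$. In particular, $0\le u\le y\le1$ coordinatewise on this arc.

Let $y(t)$ traverse the arc at constant speed for $t\in[j,j+1]$. Put $\zeta(t)=(\omega(t),0,y(t))$ for $t\ge1$ and $\zeta(t)=(2t,0,e_1)$ on $[0,1]$. For $t\in[j,j+1]$, the projection of $\zeta(t)$ onto the $j$-th half-space satisfies all the other constraints. Hence
$$P\zeta(t)=(\omega,\sqrt2\,m/4,u).$$

The tangent $\dot y$ is a positive multiple of $-u_{j+1}e_j+u_je_{j+1}$, so $\langle\dot y,u\rangle=0$. We also have $\langle\dot y,u'\rangle\ge0$. On the same arc this holds because the normal turns through at most a right angle. On later arcs it holds because $u'_j=0$ and $u'_{j+1}\ge0$. Thus (12) gives (G1).

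The projection $P$ is the identity in the first coordinate and is monotone in the remaining coordinates. At non-integer $t$, the left side of (G2) is therefore at least $\dot\omega^2\tau$. At integer $t$, the set $C$ contains the ball of radius $1/8$ about $\zeta(t)$. There the two one-sided tangents of $y$ are orthogonal, so the same bound holds for $z$ near $\zeta(t)$ and small $\tau$.

Proposition 1(ii) now applies, with $\ell=1/\bar s$. At the midpoint of each arc the two coordinates of $y$ are equal, and their sum is at least $\sqrt2>5/4$. So $m$ has the same value $m_*>0$ at every midpoint. The iterates therefore have the distinct weak cluster points $(4,0,0)$ and $(4,\sqrt2\,m_*/4,0)$, both of which minimize $H$ over $C$.

**(c)** We use the classical path through successive coordinate planes, as in [14]; see also [20] for the proximal point method. Let the unit vectors $v_0=e_1,v_1,\dots$ traverse the quarter circles from $e_j$ to $e_{j+1}$, taking $2^j$ equal steps on the $j$-th. Let $\zeta_0=v_0$, and let $\zeta_k$ be the projection of $\zeta_{k-1}$ onto $\mathbb Rv_k$. The squared angular steps are summable, so $\|\zeta_k\|\downarrow\rho>0$, while $\zeta_k\rightharpoonup0$.

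The vector $a_k=\zeta_k-\zeta_{k-1}$ is a positive multiple of the incoming tangent at $v_k$. The half-space $K_k=\{x:\langle a_k,x\rangle\ge0\}$ therefore contains $0$ and every $\zeta_j$ with $j\ge k$. We take
$$G=\sum_kc_k\operatorname{dist}(\cdot,K_k),\qquad0<c_k\le2^{-k},$$
with partial sums $G_k$. This function is minimized at $0$.

We first show that $\hat\gamma_n=\min(1,\gamma_n)$ satisfies
$$\sum_n\mu_n\hat\gamma_n=\infty.\tag{14}$$
Indeed, $\hat\gamma_{n+1}\ge\min(1,\hat\gamma_n-\mu_n\hat\gamma_n+s_n)$. If the sum were finite, $\hat\gamma_n$ would equal one infinitely often and have summable decreases. It would then tend to one, contradicting $\sum\mu_n=\infty$.

Let $z\in[\zeta_{k-1},\zeta_k]$ be at distance $d$ from $\zeta_k$. Since $G_{k-1}\ge0$ vanishes on this segment, $\operatorname{prox}_{\gamma G_k}$ moves $z$ towards $\zeta_k$ by $\min(d,c_k\gamma)$. The update maps $(1-\mu_n)I+\mu_n\operatorname{prox}_{\gamma_nG_k}$ thus preserve the segment. By (14), their orbit started from $\zeta_{k-1}$ at any time $N$ converges to $\zeta_k$. These maps are nonexpansive, so every run for $G_k$ satisfies
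$$\limsup_n\|x_n-\zeta_k\|\le\limsup_n\|z_n-\zeta_k\|\le\|z_N-\zeta_{k-1}\|.\tag{15}$$

Start at $x_1=\zeta_0$, with $N_0=1$. We choose $c_k$ and increasing times $N_k$ so that, in the run for $G_k$, both $z_{N_j}$ and $x_{N_j}$ are at distance less than $\rho/4$ from $\zeta_j$ for all $j\le k$. Adding a convex $c$-Lipschitz function to $G_{k-1}$ changes its proximal map with step $\gamma$ by at most $c\gamma$. Hence a small enough $c_k$ preserves the earlier inequalities. Then (15), with $N=N_{k-1}$, supplies $N_k$.

In the limit, the run for $G$ has $\|x_{N_k}-\zeta_k\|\le\rho/4$ for all $k$. A norm limit $x$ would satisfy both $\|x\|\le\rho/4$ and $\|x\|\ge3\rho/4$, which is impossible. ∎

## 7 Conclusion

We have characterized the schedules for which the iteration (1) converges in finite dimensions, converges weakly in Hilbert space, and converges in norm for quadratic losses. The results give a reason to control the backward step that is not visible in the objective bound of [1]. Any nonsummable averaging makes the iterates converge in finite dimensions. With summable averaging, a smooth nuclear norm problem can keep them moving between solutions of different ranks. The cost of nonsummable averaging is the loss of guaranteed norm convergence for quadratic losses in infinite dimensions.

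Our classification concerns the Euclidean method with the parameter $\alpha_n$ of [1] equal to one, which is the version used in the experiments there. A growing $\alpha_n$, as in the original tuning of RDA, pulls the iterates towards $x_1$ and is not covered. The losses in Theorem 2(a) and (b) are smooth but not analytic, and we make no claim of necessity for analytic losses.
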